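# The approximability of the M-ary LOM tree objective, and of Grothendieck problems with arbitrary payoff tables

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the node objective of the $M$-ary LOM tree can be maximized when a node splits on a categorical attribute. Let $\kappa_M=\frac2M\sqrt{(M-1)\lfloor M/2\rfloor\lceil M/2\rceil}$, which is $\sqrt{M-1}$ for even $M$. A randomized polynomial-time algorithm that uses only eight children comes within a factor $\kappa_M+\epsilon$ of the best $M$-ary split.

For every fixed $M$, we prove that any ratio below $\kappa_M/\sqrt2$ is NP-hard. Under the Unique Games Conjecture, any ratio below $\kappa_M$ is NP-hard, so the algorithm is optimal for every $M\ge8$. Both lower bounds persist if the algorithm may use any constant number of children, with splits compared before the normalization by arity.

The same reduction gives an explicit formula, correct within a factor $2.53$ unless NP = RP, for the approximability of every bipartite labelling problem with a fixed non-additive payoff table and centered signed weights. All the bounds are worst-case ratios, and the objective is small on the hard instances.

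## 1. background

The LOM tree (Choromanska&Langford, 2015) predicts one of $K$ classes by routing an example down a tree. Each node is trained to maximize an objective $J$ that rewards balanced and pure splits. Jernite, Choromanska&Sontag (2017) extended $J$ to nodes with $M$ children and bounded the error of the tree through Shannon entropy. Zhang&Zhao (2018) gave corresponding bounds through Gini entropy and its modified version.

Each of these bounds starts from a split with $J\ge\gamma$ in every node, and has an exponent of order $\gamma^{-2}$. The training procedures use gradient steps, and the bounds do not say how good a split can be found. This matters most for large $M$. A wide node may admit a much better split than a narrow one, which helps only if the learner can find it.

We answer this question for a node that splits on a categorical attribute, so that every map from attribute values to children is allowed.

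- One split with eight children comes within a factor $\kappa_M\approx\sqrt{M-1}$ of the best $M$-ary split, for all $M$ at once. It can be found in randomized polynomial time, up to a factor $1-\epsilon$.
- For fixed $M$, it is NP-hard to improve this ratio by a factor larger than $\sqrt2$.
- Under the Unique Games Conjecture, it is NP-hard to improve it by any constant factor larger than 1.

The two hardness statements allow the algorithm any constant number of children. Thus, under the conjecture, children beyond the eighth do not improve the worst-case guarantee of an efficient learner.

The algorithm combines known tools, and the matching hardness is our main contribution. Its proof is not specific to trees. For any fixed non-additive payoff table, it identifies the approximation threshold on centered instances, up to an absolute constant, with a ratio of two norms of the table.

Section 2 sets up the problem and states the results that we use. Section 3 proves our theorems. Section 4 evaluates the bounds and gives two further applications, and Section 5 discusses their scope.

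## 2. previous related work

### 2.1 the node objective

The input is a table of counts, which gives a joint distribution $P(x,i)$ of an attribute value $x\in[n]$ and a class $i\in[K]$. A split is a map $f:[n]\to[M]$. Let $q_i$ be the probability of class $i$, let $p_j$ be the probability of child $j$, and let $p_{j|i}$ be that probability conditioned on class $i$. The objective of Jernite et al. (2017) is

$$J(f)=\frac2M\sum_{i=1}^K q_i\sum_{j=1}^M|p_j-p_{j|i}|=\frac2M D(f),\qquad D(f)=\sum_{j=1}^M\sum_{i=1}^K\Big|\sum_{x:f(x)=j}A_{xi}\Big|, \tag{1}$$

where $A_{xi}=P(x,i)-P(x)P(i)$. We use $D$ to compare splits of different arities, and write $D_M$ for its maximum over splits with at most $M$ children.

Randomized routing does not increase this maximum, because $D$ is convex in the routing probabilities. Linear node classifiers realize every map $f$ when the attribute is one-hot encoded. So our lower bounds cover those classifiers too.

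Call a matrix *centered* if all its row sums and column sums vanish. The matrix $A$ in (1) is centered. Conversely, let $A\ne0$ be a centered integer matrix with largest absolute entry $L$. The counts $L+A_{xi}$ give a distribution with uniform marginals whose matrix in (1) is $A/(nKL)$. We may therefore work with arbitrary centered matrices.

### 2.2 Grothendieck problems

A *payoff table* is a rational function $Q$ on a product $\mathcal A\times\mathcal B$ of finite label sets. Define

$$\mathrm{val}_Q(A)=\max_{f:[n]\to\mathcal A,\ g:[K]\to\mathcal B}\ \sum_{x,i}A_{xi}\,Q(f(x),g(i)).$$

Writing each absolute value in (1) as a maximum over a sign gives

$$D_M=\mathrm{val}_{Q_M}(A),\qquad Q_M(j,b)=b_j\quad(j\in[M],\ b\in\{\pm1\}^M).$$

A table is *additive* if it is a function of $a$ plus a function of $b$. Adding such a table to $Q$ changes nothing when $A$ is centered. We use three quantities that ignore additive tables.

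- The largest interaction is
$$\Delta(Q)=\tfrac14\max_{a,a',b,b'}\big[Q(a,b)-Q(a,b')-Q(a',b)+Q(a',b')\big].$$
It is positive exactly when $Q$ is not additive.
- The factorization norm $\kappa(Q)$ is the infimum of $\max_a\|u_a\|\cdot\max_b\|v_b\|$ over Euclidean vectors for which $Q(a,b)-\langle u_a,v_b\rangle$ is additive.
- Let $\mu,\nu$ be distributions on $\mathcal A,\mathcal B$. On their supports, the singular value decomposition gives
$$Q(a,b)=\text{additive table}+\sum_{s=1}^m\sigma_s\phi_s(a)\psi_s(b),\qquad\sigma_s>0. \tag{2}$$
Here the $\phi_s$ are orthonormal with mean zero in $L^2(\mu)$, and likewise the $\psi_s$ in $L^2(\nu)$. Put $\sigma(Q;\mu,\nu)=\sum_s\sigma_s$.

Let $S(A)$ be the maximum of $\sum_{x,i}A_{xi}\langle u_x,v_i\rangle$ over unit vectors. This is a semidefinite program, and allowing shorter vectors does not change its value. Hence, for centered $A$,

$$\mathrm{val}_Q(A)\le\kappa(Q)\,S(A). \tag{3}$$

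Bounds of this type are standard in communication complexity (Linial&Shraibman, 2009).

For $M=2$, maximizing $D$ is the cut-norm problem. Alon&Naor (2006) gave a constant ratio for it. Raghavendra&Steurer (2009) showed that Grothendieck's constant is the threshold for the bilinear sign problem under the Unique Games Conjecture. Under the same conjecture, Raghavendra (2008) identified thresholds of general constraint problems with integrality gaps, without evaluating them. Khot&Naor (2013) obtained explicit thresholds when both the weight matrix and the payoff table are positive semidefinite. Our matrices have no such restriction.

Hypercube segmentation (Kleinberg et al., 2004; Alon&Sudakov, 1999) also assigns each row to one of $M$ sign vectors. It counts all agreements, so its approximation schemes give no ratio for the excess over chance that $J$ measures. Cicalese&Laber (2018a, 2018b) gave algorithms and hardness for the Gini and entropy *impurity* of a split, which are different objectives. We know of no earlier result that determines how the approximability of $J$ depends on $M$.

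### 2.3 results that we use

A *$d$-to-1 game* is a bipartite multigraph $(V,W,E)$ with a map $\pi_e:[dR]\to[R]$ on each edge. Every fiber of $\pi_e$ has size $d$. A labelling $L$ gives labels in $[R]$ to $V$ and labels in $[dR]$ to $W$. It satisfies $e=(v,w)$ if $\pi_e(L(w))=L(v)$. The value of the game is the largest fraction of edges that a labelling satisfies.

**Theorem 1** (Khot, Minzer&Safra, 2023, completing the reduction of Dinur et al., 2018). *For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.*

The Unique Games Conjecture (Khot, 2002) is the same statement with $d=1$.

Next, fix a finite probability space $(\Omega,\mu)$ with positive atoms, an orthonormal basis $\phi_0=1,\phi_1,\dots$, and $\rho\in(0,1)$. A scalar or vector function on $\Omega^R$ has an expansion $F=\sum_\alpha\hat F(\alpha)\phi_\alpha$, where $\phi_\alpha(z)=\prod_r\phi_{\alpha_r}(z_r)$. Let $|\alpha|$ be the number of nonzero entries of $\alpha$. For independent standard Gaussians $\xi_{r,s}$, define

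$$\tilde F(\xi)=\sum_\alpha\rho^{|\alpha|}\hat F(\alpha)\prod_{r:\alpha_r\ne0}\xi_{r,\alpha_r},\qquad I_r(F)=\sum_{\alpha:\alpha_r\ne0}\rho^{2|\alpha|}\|\hat F(\alpha)\|^2.$$

We call $I_r(F)$ the influence of coordinate $r$.

**Theorem 2** (invariance principle; Mossel, O'Donnell&Oleszkiewicz, 2010, Theorem 3.20). *For every $\eta>0$ there is a $\tau>0$, independent of $R$, with the following property. If $F:\Omega^R\to[0,1]$ has $I_r(F)\le\tau$ for all $r$, then $\mathbb E\min\{\tilde F(\xi),0\}^2\le\eta$.*

The cited statement uses influences of degree at most some $k$. These are at most $\rho^{-2k}I_r(F)$, which gives the form above.

**Theorem 3** (Krivine's rounding; Alon&Naor, 2006). *In randomized polynomial time one can find signs $s_x,t_i$ with $\sum_{x,i}A_{xi}s_xt_i\ge S(A)/1.783$.*

Randomized algorithms below succeed with probability at least $1/2$. The *threshold* of a problem is the infimum of the ratios that they achieve in polynomial time. Lower bounds on a threshold assume NP $\ne$ RP.

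## 3. Theoretical results and proofs

### 3.1 rounding with eight children

The rounding in this subsection is the protocol of Regev&Toner (2009) for simulating quantum correlations. We include its analysis to show that it gives an efficient split. The eight children are indexed by $\{\pm1\}^3$.

**Theorem 4.** *Given a rational matrix $A$ and $\epsilon>0$, a randomized algorithm, polynomial in the input size and $1/\epsilon$, finds $f:[n]\to\{\pm1\}^3$ and odd functions $b_i:\{\pm1\}^3\to\{\pm1\}$ with*

$$\sum_{x,i}A_{xi}\,b_i(f(x))\ge(1-\epsilon)S(A).$$

**Proof**

Let $(U_k,V_k)$, $k=1,2,3$, be independent pairs of standard Gaussians, each with correlation $\varrho$. Define

$$h(\varrho)=\mathbb E\,\mathrm{sign}\Big(\sum_k\mathrm{sign}(U_k)V_k\Big).$$

This function is odd and continuous, and $h(1)=1$. Put $Z=(V_1+V_2+V_3)/\sqrt3$. By symmetry,

$$h(\varrho)=16\Pr(U_1,U_2,U_3,Z>0)-1.$$

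Each $U_k$ has correlation $r=\varrho/\sqrt3$ with $Z$. Given $U_1=Z=0$, the correlation of $U_2$ and $U_3$ is $-r^2/(1-2r^2)$.

By the identity of Plackett (1954), the derivative of a Gaussian orthant probability in one correlation is a product of two factors. One is the density of that pair at $(0,0)$. The other is the conditional orthant probability of the remaining variables. Here these are $1/(2\pi\sqrt{1-r^2})$ and $\frac1{2\pi}\arccos\frac{r^2}{1-2r^2}$. Summing over the three pairs gives

$$h'(\varrho)=\frac{12}{\pi^2}\,T(\varrho^2),\qquad T(t)=\frac{\vartheta(t)}{\sqrt{3-t}},\qquad\vartheta(t)=\arccos\frac{t}{3-2t}.$$

Differentiating,

$$\vartheta'(t)=-\frac{\sqrt3}{(3-2t)\sqrt{(1-t)(3-t)}},\qquad(3-t)^{3/2}\,T'(t)=\frac{\vartheta(t)}2-\frac1{1-2t/3}\sqrt{\frac{1-t/3}{1-t}}.$$

All Taylor coefficients of $\vartheta'$ are negative. The last square root has nonnegative coefficients, because its logarithm does. The constant term of the second expression is $\pi/4-1<0$. So all its coefficients are negative, and multiplication by $(3-t)^{-3/2}$ shows the same for $T'$. It follows that on $[-1,1]$,

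$$h(\varrho)=c_1\varrho-\sum_{k\ge3}c_k\varrho^k,\qquad c_k\ge0,\qquad c_1-\sum_{k\ge3}c_k=1.$$

Now iterate $\chi\mapsto(s+\sum_{k\ge3}c_k\chi^k)/c_1$ on power series in $s$, starting from $\chi=0$. The coefficients are nonnegative and nondecreasing along the iteration, and their sum never exceeds 1. The limit satisfies $h(\chi(s))=s$ on $[-1,1]$. Since $h$ is strictly increasing, $\chi(1)=1$.

Take optimal unit vectors $u_x,v_i$ for $S(A)$, and apply $\chi$ to each entry of their Gram matrix. By the Schur product theorem, the result is the Gram matrix of unit vectors $u'_x,v'_i$. Draw independent standard Gaussian vectors $\xi_1,\xi_2,\xi_3$ and set

$$f(x)=\big(\mathrm{sign}\langle\xi_k,u'_x\rangle\big)_{k=1}^3,\qquad b_i(j)=\mathrm{sign}\sum_kj_k\langle\xi_k,v'_i\rangle.$$

Then $\mathbb E\,b_i(f(x))=h(\chi(\langle u_x,v_i\rangle))=\langle u_x,v_i\rangle$, so the expected value is $S(A)$.

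We have $|h'|\le2$ and $\sum|A_{xi}|\le nK\,S(A)$. Thus inverse-polynomial accuracy in the semidefinite program, in the evaluation of $\chi$ by bisection, and in the factorization costs at most $\epsilon S(A)/2$.

Every outcome has value at most $\sqrt8\,S(A)$, since $b_i(j)=\langle e_j,b_i\rangle$. A trial therefore reaches $(1-\epsilon)S(A)$ with probability at least $\epsilon/6$. Keep the best of $O(1/\epsilon)$ trials. ∎

### 3.2 the reduction

The next theorem uses one table for completeness and a possibly different table for soundness. This is what lets us give the algorithm extra children.

**Theorem 5.** *Fix payoff tables $Q,Q'$, distributions $\mu,\nu$ on the labels of $Q$, and $\epsilon>0$. Put $\sigma=\sigma(Q;\mu,\nu)$. Let $d=2$, or assume the Unique Games Conjecture and let $d=1$. There is a polynomial-time map from Boolean formulas to centered rational matrices $A$ such that*

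$$\text{satisfiable}\ \Longrightarrow\ \mathrm{val}_Q(A)\ge\frac{\sigma}{\sqrt d}-\epsilon,\qquad\text{unsatisfiable}\ \Longrightarrow\ \mathrm{val}_{Q'}(A)\le\Delta(Q')+\epsilon.$$

*The entries of $A$ have polynomially bounded numerators over a polynomially bounded common denominator.*

The proof follows the long-code scheme of Khot et al. (2007). Signed tests appear in Khot&O'Donnell (2009) and Raghavendra&Steurer (2009). Invariance was applied to $d$-to-1 games by Dinur, Mossel&Regev (2009).

The main point is the test (4) below. It raises every nonzero singular value in (2) to the same level, which may require negative weights on the finite label spaces. On Gaussian space, the same operation is an ordinary coupling. Strategies that read one coordinate collect the sum of all the singular values, while strategies without a common influential coordinate see only the coupling.

**Proof**

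*Step 1: the instance.* Let $\mathcal A_0,\mathcal B_0$ be the supports of $\mu,\nu$. Choose $\rho\in(0,1)$ so that $\theta=\rho^2/\sqrt d$ satisfies $\theta\sigma\ge\sigma/\sqrt d-\epsilon/4$. With the functions of (2), define

$$\Lambda(a,b)=\sum_{s=1}^m\phi_s(a)\psi_s(b).$$

For a $d$-to-1 map $\pi$, and for $z\in\mathcal A_0^R$ and $y\in\mathcal B_0^{dR}$, put

$$H^\pm_\pi(z,y)=\prod_{r=1}^R\Big(1\pm\theta\sum_{l\in\pi^{-1}(r)}\Lambda(z_r,y_l)\Big),\qquad H_\pi=\frac{H_\pi^+-H_\pi^-}2. \tag{4}$$

Take a $d$-to-1 game with gap $(1-\delta,\delta)$, where $\delta$ is chosen in Step 5. The rows of $A$ are the pairs $(v,z)$, the columns are the pairs $(w,y)$, and

$$A_{(v,z),(w,y)}=\frac1{|E|}\sum_{e=(v,w)}\mu^R(z)\,\nu^{dR}(y)\,H_{\pi_e}(z,y).$$

The function $\Lambda$ has mean zero in each argument. So $H^\pm_\pi$ has mean 1 in each argument, and $A$ is centered.

Extend $1,\phi_1,\dots,\phi_m$ and $1,\psi_1,\dots,\psi_m$ to orthonormal bases. Say that multi-indices $\alpha$ and $\beta$ *match* if $\pi$ maps the support of $\beta$ bijectively onto the support of $\alpha$, and $\beta_l=\alpha_{\pi(l)}\le m$ on the support of $\beta$. Expanding the products gives

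$$H_\pi(z,y)=\sum_{\substack{\alpha,\beta\text{ match}\\|\alpha|\text{ odd}}}\theta^{|\alpha|}\phi_\alpha(z)\psi_\beta(y). \tag{5}$$

*Step 2: completeness.* Given a labelling $L$ of the game, label row $(v,z)$ by $z_{L(v)}$ and column $(w,y)$ by $y_{L(w)}$. An edge $e=(v,w)$ contributes

$$\mathbb E\big[H_{\pi_e}(z,y)\,Q(z_{L(v)},y_{L(w)})\big],$$

where $z$ and $y$ are independent. A term of (5) has nonzero expectation here only if $\alpha$ has support $\{L(v)\}$ and $\beta$ has support $\{L(w)\}$.

An unsatisfied edge therefore contributes exactly 0. A satisfied edge contributes $\theta\,\mathbb E[\Lambda Q]=\theta\sigma$. If the game has value at least $1-\delta$, then

$$\mathrm{val}_Q(A)\ge(1-\delta)\theta\sigma. \tag{6}$$

*Step 3: a Gaussian formula.* Regard $Q'$ as an $\mathcal A'\times\mathcal B'$ matrix, with operator norm $\|Q'\|$. For $F:\mathcal A_0^R\to\mathbb R^{\mathcal A'}$ and $G:\mathcal B_0^{dR}\to\mathbb R^{\mathcal B'}$, set

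$$\Phi_\pi(F,G)=\mathbb E\big[H_\pi(z,y)\,F(z)^{\mathsf T}Q'G(y)\big].$$

Let $\zeta_{l,s}$ be independent standard Gaussians. For $s\le m$ define

$$\xi_{r,s}=\frac1{\sqrt d}\sum_{l\in\pi^{-1}(r)}\zeta_{l,s},$$

and for $s>m$ let $\xi_{r,s}$ be fresh standard Gaussians. The fibers are disjoint, so the $\xi_{r,s}$ are also independent standard Gaussians.

Consider the expected product of the $\xi$-monomial indexed by $\alpha$ and the $\zeta$-monomial indexed by $\beta$. It factors over the fibers of $\pi$. Within a fiber, the $\xi$-factor is constant or linear, so it is orthogonal to all multilinear $\zeta$-monomials of other degrees. The expected product is thus $d^{-|\alpha|/2}$ if $\alpha$ and $\beta$ match, and 0 otherwise. Comparing with (5),

$$\Phi_\pi(F,G)=\frac14\,\mathbb E\Big[\big(\tilde F(\xi)-\tilde F(-\xi)\big)^{\mathsf T}Q'\big(\tilde G(\zeta)-\tilde G(-\zeta)\big)\Big]. \tag{7}$$

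By Cauchy–Schwarz,

$$|\Phi_\pi(F,G)|\le\|Q'\|\,\|\tilde F\|_{L^2}\|\tilde G\|_{L^2}. \tag{8}$$

If $F$ takes values in the probability simplex, then

$$\|\tilde F\|_{L^2}\le1,\qquad\sum_rI_r(F)\le C:=\max_{k\ge1}k\rho^{2k}. \tag{9}$$

The same holds for $G$.

*Step 4: a large value forces a common influential coordinate.* We claim that there is a $\tau'>0$, independent of $R$ and $\pi$, such that for simplex-valued $F$ and $G$,

$$\Phi_\pi(F,G)>\Delta(Q')+\frac\epsilon2\quad\Longrightarrow\quad I_l(G)\ge\tau'\text{ and }I_{\pi(l)}(F)\ge\tau'\text{ for some }l. \tag{10}$$

Choose $\eta>0$ with $2\|Q'\|(|\mathcal A'|+|\mathcal B'|)\sqrt\eta\le\epsilon/4$. Let $\tau$ satisfy Theorem 2 for this $\eta$ on both probability spaces.

Suppose first that all influences of $F$ and $G$ are at most $\tau$. The coordinates of $\tilde F(\xi)$ sum to 1 identically. Let $N$ be the sum of their negative parts, taken as a nonnegative number. Theorem 2, applied to each coordinate, gives $\mathbb EN^2\le|\mathcal A'|^2\eta$.

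The vector $F^\circ(\xi)=\tilde F(\xi)_+/(1+N)$ lies in the simplex and is within $2N$ of $\tilde F(\xi)$. Define $G^\circ$ in the same way. Replacing $\tilde F,\tilde G$ by $F^\circ,G^\circ$ in (7) changes the value by at most $\epsilon/4$.

After this replacement, the integrand in (7), including the factor $1/4$, is an average of expressions

$$\tfrac14\big[Q'(a,b)-Q'(a,b')-Q'(a',b)+Q'(a',b')\big].$$

Hence, when all influences are at most $\tau$,

$$\Phi_\pi(F,G)\le\Delta(Q')+\epsilon/4. \tag{11}$$

For general $F$ and $G$, suppose that the conclusion of (10) fails for some $\tau'\le\tau$. Let

$$\mathcal S=\{r:I_r(F)\ge\tau\},\qquad\mathcal T=\{l:I_l(G)\ge\tau\}.$$

By (9), both sets have size at most $C/\tau$. Let $F_0$ be $F$ averaged over the coordinates in $\mathcal S$, and let $G_0$ be $G$ averaged over those in $\mathcal T$. These functions are simplex-valued and have all influences at most $\tau$, so (11) applies to them. Moreover,

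$$\Phi_\pi(F,G)-\Phi_\pi(F_0,G_0)=\Phi_\pi(F-F_0,G)+\Phi_\pi(F_0,G-G_0).$$

Every multi-index occurring in $F-F_0$ meets $\mathcal S$. By (5), the first term on the right therefore depends only on the part of $G$ whose multi-indices meet $\pi^{-1}(\mathcal S)$. Each $l\in\pi^{-1}(\mathcal S)$ has $I_l(G)<\tau'$. So the Gaussian version of that part has squared norm at most $dC\tau'/\tau$.

Similarly, the second term depends only on the part of $F_0$ whose multi-indices meet $\pi(\mathcal T)$. Its Gaussian version has squared norm at most $C\tau'/\tau$. By (8),

$$|\Phi_\pi(F,G)-\Phi_\pi(F_0,G_0)|\le\|Q'\|(\sqrt d+1)\sqrt{C\tau'/\tau}.$$

Choose $\tau'\le\tau$ so that this is at most $\epsilon/4$. Together with (11), this proves (10).

*Step 5: soundness.* Take any labelling of the rows and columns of $A$ by $\mathcal A'$ and $\mathcal B'$. Represent labels by standard basis vectors. This gives simplex-valued functions $F_v$ and $G_w$, and the value of the labelling is

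$$\mathbb E_{e=(v,w)}\,\Phi_{\pi_e}(F_v,G_w).$$

For each vertex, list the coordinates of influence at least $\tau'$. Each list has size at most $C/\tau'$. Label the vertex by a uniformly random member of its list, or arbitrarily if the list is empty.

By (10), an edge with $\Phi_{\pi_e}>\Delta(Q')+\epsilon/2$ is then satisfied with probability at least $(\tau'/C)^2$. If the game has value at most $\delta$, the fraction of such edges is at most $\delta(C/\tau')^2$. Every edge contributes at most $\|Q'\|$ by (8), so

$$\mathrm{val}_{Q'}(A)\le\Delta(Q')+\epsilon/2+\|Q'\|\,\delta\,(C/\tau')^2.$$

Choose $\delta$ so that the last term and $\delta\sigma$ are both at most $\epsilon/4$. This fixes the constant $R$. Together with (6), we obtain both required bounds with $\epsilon/4$ to spare.

Finally, there are only finitely many matrices $\mu^R(z)\nu^{dR}(y)H_\pi(z,y)$, and each has constant size. Replace each by a centered rational matrix so close that no $Q$-value or $Q'$-value changes by more than $\epsilon/4$. Then $|E|A$ is a fixed rational multiple of an integer matrix with entries $O(|E|)$. ∎

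### 3.3 the threshold of the LOM objective

**Theorem 6.** *Let $\kappa_M=\frac2M\sqrt{(M-1)\lfloor M/2\rfloor\lceil M/2\rceil}$.*

*(a) For every $\epsilon>0$, a randomized polynomial-time algorithm finds a split $f$ with at most eight children such that $D(f)\ge(1-\epsilon)D_M/\kappa_M$ for all $M\ge2$ simultaneously.*

*(b) Fix integers $M,M'\ge2$ and a constant $1\le c<\kappa_M/\sqrt2$. It is NP-hard to find a split $f$ with at most $M'$ children and $D(f)\ge D_M/c$.*

*(c) Under the Unique Games Conjecture, (b) holds for every $1\le c<\kappa_M$. The threshold for maximizing $J$ is then exactly $\kappa_M$ for each fixed $M\ge8$.*

*The lower bounds hold for tables with polynomially many examples, in which all classes are equally frequent and all attribute values are equally frequent.*

**Proof**

Let $b\in\{\pm1\}^M$ have $k$ positive entries and mean $\bar b$. Then

$$b_j=\Big\langle e_j-\tfrac1M\mathbf 1,\ b-\bar b\,\mathbf 1\Big\rangle+\bar b.$$

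The two vectors have squared norms $(M-1)/M$ and $4k(M-k)/M$. Maximizing over $k$ gives $\kappa(Q_M)\le\kappa_M$, so $D_M\le\kappa_MS(A)$ by (3). The split of Theorem 4 satisfies

$$D(f)\ge\sum_{x,i}A_{xi}\,b_i(f(x))\ge(1-\epsilon)S(A).$$

This proves (a).

For the lower bounds, let $\mu$ be uniform on $[M]$, and let $\nu$ be uniform on the sign vectors with exactly $k$ positive entries. The non-additive part in (2) is $b_j-\bar b$.

The matrix $\mathbb E_\nu[(b_j-\bar b)(b_{j'}-\bar b)]$ is invariant under permutations and annihilates $\mathbf 1$. Hence (2) has $M-1$ equal singular values. Their squares sum to $\mathbb E(b_j-\bar b)^2=4k(M-k)/M^2$, so

$$\sigma(Q_M;\mu,\nu)=\frac2M\sqrt{(M-1)k(M-k)}. \tag{12}$$

For $k=\lfloor M/2\rfloor$ this is $\kappa_M$. Also $\Delta(Q_{M'})=1$ for every $M'\ge2$.

Apply Theorem 5 with $Q=Q_M$ and $Q'=Q_{M'}$. Satisfiable formulas give $D_M\ge\kappa_M/\sqrt d-\epsilon$, and unsatisfiable formulas give $D_{M'}\le1+\epsilon$. If $c<\kappa_M/\sqrt d$ and $\epsilon$ is small, a split with $D(f)\ge D_M/c$ distinguishes the two cases. Section 2.1 converts $A$ into a table of counts with the stated properties, and this only rescales $D$. ∎

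### 3.4 arbitrary payoff tables

**Theorem 7.** *Fix a non-additive payoff table $Q$ and put $\Gamma=\kappa(Q)/\Delta(Q)$. Consider maximizing $\sum_{x,i}A_{xi}Q(f(x),g(i))$ for centered rational matrices $A$.*

*(a) A randomized polynomial-time algorithm achieves ratio $1.783\,\Gamma$.*

*(b) Every ratio below $\Gamma/\sqrt2$ is NP-hard.*

*(c) Under the Unique Games Conjecture, every ratio below $\Gamma$ is NP-hard.*

**Proof**

Choose labels $a_+,a_-,b_+,b_-$ that attain $\Delta(Q)$. For signs $s$ and $t$, the entry $Q(a_s,b_t)$ equals $\Delta(Q)st$ plus an additive table. Theorem 3 thus gives a labelling of value at least $\Delta(Q)S(A)/1.783$. With (3), this proves (a).

For (b) and (c), Theorem 5 with $Q'=Q$ reduces the task to showing

$$\kappa(Q)\le\sup_{\mu,\nu}\sigma(Q;\mu,\nu). \tag{13}$$

This is a centered form of the duality between the factorization norm and the trace norm (Lee, Shraibman&Špalek, 2008).

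Let $\mathcal Z$ be the convex set of positive semidefinite matrices indexed by $\mathcal A\sqcup\mathcal B$ whose $\mathcal A\times\mathcal B$ block differs from $Q$ by an additive table. The arithmetic–geometric mean inequality and the minimax theorem give

$$\kappa(Q)\le\inf_{Z\in\mathcal Z}\max_{\mu,\nu}\frac{\mathbb E_\mu Z_{aa}+\mathbb E_\nu Z_{bb}}2=\max_{\mu,\nu}\inf_{Z\in\mathcal Z}\frac{\mathbb E_\mu Z_{aa}+\mathbb E_\nu Z_{bb}}2.$$

The minimax theorem applies because the expression is affine in $Z$ and in $(\mu,\nu)$, and the latter ranges over a compact convex set.

The last infimum is a nonnegative concave function of $(\mu,\nu)$. Its maximum is therefore approached by pairs with full support. For such a pair, take the Gram matrix of the vectors

$$u_a=(\sqrt{\sigma_s}\,\phi_s(a))_s,\qquad v_b=(\sqrt{\sigma_s}\,\psi_s(b))_s.$$

It belongs to $\mathcal Z$ and has value $\sum_s\sigma_s$. This proves (13). ∎

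## 4. numerical values and further examples

The table evaluates Theorem 6 to two decimals. Its entries come from the formula and not from experiments.

| arity $M$ | 8 | 9 | 16 | 64 | 256 |
|---|---|---|---|---|---|
| $\kappa_M$: approached by the algorithm, optimal under the conjecture | 2.65 | 2.81 | 3.87 | 7.94 | 15.97 |
| $\kappa_M/\sqrt2$: smaller ratios are NP-hard | 1.87 | 1.99 | 2.74 | 5.61 | 11.29 |

The first example concerns label trees in which each class is stored in only a few children. Assign to class $i$ a set $B_i$ of at most $k$ children. The objective

$$\sum_{x,i}A_{xi}\,\mathbf 1[f(x)\in B_i]$$

is the probability of reaching a child that stores the true class, minus that probability for an independently drawn class.

**Corollary 8.** *Fix $1\le k\le M/2$ and put $\Gamma=\frac2M\sqrt{(M-1)k(M-k)}$. The threshold for maximizing this objective over $f$ and the sets $B_i$ lies between $\Gamma/\sqrt2$ and $1.783\,\Gamma$. Under the Unique Games Conjecture it equals $\Gamma$ when $k\ge4$.*

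**Proof**

The table $\mathbf 1[j\in B]$ equals $(1+b_j)/2$, where $b$ is the sign vector of $B$. It has $\Delta=1/2$. The two calculations in the proof of Theorem 6 give $\kappa\le\Gamma/2$ and $\sigma=\Gamma/2$. The proof of Theorem 7(a) then gives the upper bound, and Theorem 5 gives the lower bounds.

Each odd function in Theorem 4 has exactly four positive entries. For $k\ge4$, it therefore defines an admissible set $B_i$, and the resulting value is at least $(1-\epsilon)S(A)/2$. This matches the lower bound. ∎

In particular, $k=1$ admits ratio $3.57$ for every arity. The growth of the threshold comes from letting a class occupy many children.

The second example is an XOR game with one-way communication. Such a game is an arbitrary matrix $A$ with $\sum|A_{xi}|=1$. One player sees $x$, sends one of $M$ messages, and outputs a sign $s$. The other sees $i$ and the message, and outputs a sign $t$. The bias is $\sum A_{xi}\,s\,t$.

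**Corollary 9.** *For fixed $M\ge4$, a randomized polynomial-time algorithm approximates the optimal bias within $\sqrt M+\epsilon$. Every ratio below $\sqrt{M/2}$ is NP-hard. Under the Unique Games Conjecture, every ratio below $\sqrt M$ is NP-hard.*

**Proof**

The table is $Q((j,s),b)=\langle se_j,b\rangle$. So the bias is at most $\sqrt M\,S(A)$, whether or not $A$ is centered.

In Theorem 4, write $f(x)=(j_1,j_2,j_3)$. The first player sends $(j_1j_2,j_1j_3)$ and outputs $j_1$. The second outputs $b_i(1,j_1j_2,j_1j_3)$. Since $b_i$ is odd, the product of the outputs is $b_i(f(x))$. This gives the algorithm.

Under uniform $\mu$ and $\nu$, the table has $M$ singular values equal to $M^{-1/2}$, and $\Delta(Q)=1$. Theorem 5 gives the lower bounds. ∎

## 5. conclusion

For categorical splits and fixed $M\ge8$, the approximation threshold of the $M$-ary LOM objective lies between $\kappa_M/\sqrt2$ and $\kappa_M$. Under the Unique Games Conjecture it equals $\kappa_M$, and no constant number of children improves on eight. If the best split at a node has $J=\gamma$, the value that can be guaranteed efficiently is then about $\gamma/\sqrt{M-1}$. This multiplies the term $\gamma^{-2}$ in the existing error bounds by about $M-1$.

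These results concern the optimization of $J$. They do not give a lower bound on tree size or classification error. On our hard tables the optimum is only guaranteed to be inverse polynomial in the table size, so the threshold under a promise of constant $\gamma$ remains open. The algorithm needs arbitrary maps from attribute values to children, and does not cover linear splits on general features. For $3\le M\le7$, our bounds under the conjecture leave the threshold between $\kappa_M$ and $1.783\,\kappa_M$.
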